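# Optimal Adder Neural Networks: How Many Neurons Replace a Multiplicative Layer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adder networks (AdderNets) replace inner products by $\ell_1$ distances and keep one multiplication per neuron. They are universal approximators, but universality does not say how large an AdderNet must be to do the work of an ordinary layer. We determine this size up to constant factors. To reproduce an $n\times n$ linear layer to $b\ge(\log\log n)^2$ bits in root mean square, AdderNets of depth $L\ge6$ need

$$\Theta\big(n\cdot\min\{\sqrt b,\ 1+b/\lambda,\ n\}\big)$$

neurons. Here $\lambda=\min\{\log L,\sqrt{\log n}\}$ for plain networks, and $\lambda=\min\{\log L,\log n\}$ for networks with shortcuts. The lower bounds hold for most matrices and allow arbitrary real parameters. At error $1/n$, plain AdderNets therefore lose a factor $\Theta(\sqrt{\log n})$ at every depth. With shortcuts the loss is constant if and only if the depth is $n^{\Omega(1)}$. We also show that an AdderNet with $O(n)$ neurons and $B$-bit parameters reproduces only $O(\log B)$ bits of a typical layer.

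**Index Terms.** Adder networks, expressive power, multiplication-free inference, lower bounds.

## 1 Introduction

Most of the arithmetic in a deep network is spent on multiplying activations by weight matrices. A multiplier takes much more energy and chip area than an adder, so there is a long-standing interest in networks that avoid it. Binary networks [3] do so by restricting every weight to a sign, usually at some cost in accuracy.

Chen *et al.* [1], [2] took another route. Their AdderNets keep real-valued weights but replace each product $wx$ by the distance $|x-w|$. The only multiplication left in a neuron is the scale of its batch normalization. On image classification, AdderNets come close to convolutional networks of the same architecture. In [2], universal approximation is proved for shallow and for width-bounded AdderNets, and this is taken as evidence that the two kinds of network have similar expressive power.

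However, AdderNets save work only if they are not much larger than the networks they replace. Counting parameters suggests that they need not be, since an adder layer has as many real weights as an ordinary one. For the same reason, the counting arguments that limit binary networks do not apply to them.

In this paper we find the size of the smallest AdderNet that reproduces a given layer, as a function of precision and depth. The answer has three parts.

1. **Width buys precision quadratically.** At bounded depth, $Kn$ neurons give $\Theta(K^2)$ bits for $\log\log n\le K\le n/8$. This is attained using only the signs of the differences $x-w$, so real-valued filters give no further gain.
2. **Depth and shortcuts can remove the overhead.** Every norm-bounded ReLU network of width $n$ and polynomial depth can be reproduced to inverse polynomial error, with only a constant factor more neurons and weights.
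3. **Both are needed.** Such a simulation requires shortcuts, polynomial depth and polynomial word length, even for a single layer.

The main tool for the lower bounds is a freezing argument. Every AdderNet has a set of inputs on which most of its weights act only as signs, and this set is still large enough to identify the matrix being computed.

Section 2 reviews earlier work. Section 3 defines the model and states the main theorem. Section 4 gives the constructions, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Works

The closest work is that of Chen *et al.* [2]. Besides universality, they gave an approximation bound whose width is exponential in the input dimension. Their Lemma 5 represents a row-scaled $0/1$ matrix by two adder layers, by placing weights outside the range of the inputs. We use this device in Lemma 2. Song *et al.* [4] observed that a single adder layer has difficulty with the identity map, and added shortcuts. Li *et al.* [5] reduced the number of additions in adder convolutions.

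The cost of linear maps has been studied in other models. Winograd [6] proved quadratic lower bounds on the multiplications in an exact matrix-vector product. Pippenger [7] and Müller *et al.* [8] showed that about $n^2b/\log n$ additions suffice at $b$ bits when the wiring may depend on the matrix. Sreenivasan *et al.* [10] simulated real networks inside random binary ones with polylogarithmic overhead. Pensia *et al.* [9] proved that pruning needs $\Omega(n^2b)$ weights to reproduce all linear layers. Their bound counts a finite family of networks.

Several of our tools have known origins. Bit extraction and the layer-by-layer counting of sign patterns come from Bartlett *et al.* [11], [12]. Packing several numbers into one is Kronecker substitution, and Vardi *et al.* [13] used such packing in ReLU networks. Lemma 5 adapts the disjoint recovery sets that Fazeli *et al.* [14] obtained from Steiner systems. The freezing argument is similar in spirit to cell sampling for data structures [15], and it groups thresholds by rank as Matoušek [16] did. Serra *et al.* [17] showed how a narrow layer limits the number of linear regions.

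None of these works bounds the size of a deep, real-valued AdderNet from below. To our knowledge, no superlinear lower bound for approximating an ordinary layer was known, nor any linear-size simulation at growing precision.

## 3 Adder Networks

### 3.1 Definitions

Logarithms are in base two, and all implied constants are absolute. We write $I=[-1,1]$, $t_+=\max(t,0)$ and $\{t\}=t-\lfloor t\rfloor$. The uniform probability measure on $I^n$ is $\mu$.

**Definition 1.** An *AdderNet with shortcuts* is a directed acyclic graph with $n$ input nodes and $N$ neurons, the last $n$ of which are the outputs. An input node carries a coordinate of $x$. A neuron $v$ computes

$$y_v=\phi_v\Big(a_v\sum_{u\to v}|y_u-w_{uv}|+c_v\Big),$$

where $\phi_v$ is the identity for outputs and ReLU otherwise. The scales $a_v$, weights $w_{uv}$ and biases $c_v$ are arbitrary reals. The *depth* is the largest number of neurons on a directed path. The network has *word length* $B\ge2$ if all its parameters lie in $2^{-B}\mathbb Z\cap[-2^B,2^B]$. For unrestricted parameters we put $B=\infty$.

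**Definition 2.** An AdderNet is *plain* if its neurons form layers, each neuron reads exactly the nodes of the preceding layer, and the outputs form the last layer. This is the model of [2], with vector output.

**Definition 3.** For $A\in I^{n\times n}$ let $f_A(x)=Ax/\sqrt n$. The error of a map $F$ is

$$\operatorname{err}(F,A)=\Big(\frac1n\int\|F(x)-f_A(x)\|_2^2\,d\mu(x)\Big)^{1/2}.$$

Let $N_{\rm plain}(n,b,L)$ be the least $N$ such that every $A$ admits a plain AdderNet with at most $N$ neurons, depth at most $L$ and error at most $2^{-b}$. Define $N_{\rm short}(n,b,L)$ in the same way with shortcuts.

The factor $1/\sqrt n$ makes typical outputs of order one, so $b$ counts significant bits. Up to a bias, $f_A$ is also an ordinary ReLU layer on $I^n$, with $n$ neurons.

### 3.2 Simulation of Ordinary Layers by AdderNets

**Theorem 1 (Optimal Size of AdderNets).** *Let $n$ be sufficiently large, $L\ge6$ and $b\ge(\log\log n)^2$. Put*

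$$\lambda_{\rm plain}=\min\{\log L,\sqrt{\log n}\},\qquad \lambda_{\rm short}=\min\{\log L,\log n\}.$$

*Then, for $*\in\{\rm plain,short\}$,*

$$N_*(n,b,L)=\Theta\Big(n\cdot\min\Big\{\sqrt b,\ 1+\frac b{\lambda_*},\ n\Big\}\Big).$$

*The lower bound holds, for all $b$ and $L$ at once, for every $A$ outside a set of uniform probability at most $2^{1-n}$.*

Table 1 lists some special cases.

**Table 1.** Number of adder neurons needed for one $n\times n$ layer.

| Error | Bounded depth | Plain, any depth | Shortcuts, any depth |
|---|---|---|---|
| $2^{-\sqrt{\log n}}$ | $\Theta(n\log^{1/4}n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $1/n$ | $\Theta(n\sqrt{\log n})$ | $\Theta(n\sqrt{\log n})$ | $\Theta(n)$ |
| $n^{-\log n}$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| $0$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

We prove Theorem 1 in Section 5.3, from two constructions and two lower bounds.

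## 4 Construction

### 4.1 Hinge Layers

A *hinge layer* maps $u$ to

$$y_i=\alpha_i\sum_j s_{ij}(u_j-w_{ij})_++\beta_i,\qquad s_{ij}\in\{-1,0,1\},$$

and a *hinge network* is a composition of such layers. Each neuron may apply only one hinge to each of its inputs.

On a compact domain all values are bounded, and a threshold below the range of $u_j$ makes the hinge affine. A hinge neuron can therefore copy a value, rescale it, or form a signed sum. Clipping a value to an interval takes two layers and three neurons. Since $s_{ij}$ may vanish, hinge networks can run side by side.

**Lemma 2.** *On a compact domain, every hinge network equals a plain AdderNet with twice the depth and five times as many neurons.*

*Proof.* Consider one layer, and let $\bar u$ bound its inputs from above. Put $w^\pm_{ij}=w_{ij}$ if $s_{ij}=\pm1$, and $w^\pm_{ij}=\bar u$ otherwise. Let $p_i^\pm=\sum_j|u_j-w_{ij}^\pm|$. Since $2t_+=|t|+t$,

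$$\sum_j s_{ij}(u_j-w_{ij})_+=\tfrac12(p_i^+-p_i^-)+\text{const}.$$

The first adder layer computes two copies of every $p_i^\pm$. These are nonnegative, so ReLU leaves them unchanged.

In the second layer, a weight outside the range of $p$ gives $|p-w|=\pm p+\text{const}$, with either sign available. Neuron $i$ uses the signs $(+,+)$ on the copies of $p_i^+$, $(-,-)$ on those of $p_i^-$, and $(+,-)$ on every other pair. With scale $\alpha_i/4$ and a suitable bias it computes $y_i$. If this layer is hidden, add a constant large enough that ReLU has no effect, and add the same constant to the weights of the next layer. ∎

### 4.2 Wide AdderNets

**Theorem 3.** *Let $A\in I^{n\times n}$ and let $K\ge1$ be an integer. Some plain AdderNet of depth $6$ with at most $15Kn$ neurons computes $f_{A'}$ on $I^n$, where $\max_{ij}|A'_{ij}-A_{ij}|\le2^{-K^2}$. Its error is at most $2^{-K^2}$. Also, $f_A$ is computed exactly by a plain AdderNet of depth $4$ with $O(n^2)$ neurons.*

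*Proof.* Truncating the binary expansions of the entries gives

$$A'=\sum_{k=0}^{K-1}2^{-Kk-1}\sum_{l=0}^{K-1}2^{-l}S_{kl},\qquad S_{kl}\in\{-1,0,1\}^{n\times n}.$$

The first hinge layer computes the $K$ vectors $2^{-l}x$. The second computes the $K$ vectors $2^{-Kk-1}\sum_lS_{kl}(2^{-l}x)$. The third adds these and divides by $\sqrt n$. The squared error is $\|A'-A\|_F^2/(3n^2)$.

For the exact statement, use one hinge neuron for each product $A_{ij}x_j$ and then sum. Lemma 2 converts both networks. ∎

### 4.3 Deep AdderNets

The construction above stores one ternary digit per edge. With more depth, a weight can store several matrix entries, which later layers separate again.

**Theorem 4.** *Let $n\ge256$, and let $k,J\ge1$ be integers with $q=2^k\le\sqrt n$. Put $h=kJ$. For every $A\in I^{n\times n}$ there is an AdderNet $F$ with shortcuts that has $O(Jn)$ neurons, $O(Jn^2)$ weights, depth $O(qJ)$ and error at most $2^{3-h}$. If $k\le\sqrt{\log n}$, there is a plain AdderNet with the same bounds.*

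*Moreover, for any probability measure on $[-1,1)^n$, the network with shortcuts can be chosen so that $\|F(x)-f_A(x)\|_2\le2n2^{-h}$ outside a set of arbitrarily small measure.*

The difficulty is that each coordinate needs a staircase with many steps, while only $O(1)$ neurons per coordinate are available. The next lemma lets the coordinates share their neurons.

**Lemma 5.** *Let each of $g_1,\dots,g_m$ be a sum of at most $\sqrt m$ functions of the form $\pm(t-w)_+$. On a compact domain, two hinge layers of width $O(m)$ compute $(g_1(u_1),\dots,g_m(u_m))$.*

*Proof.* Take a prime $p$ with $\sqrt m\le p\le2\lceil\sqrt m\rceil$, and identify the $m$ indices with distinct points of the plane $\mathbb F_p^2$. The plane has $p^2+p$ lines. Each point lies on $p+1$ of them, and distinct points $i,j$ lie on exactly one line $\ell(i,j)$.

Assign the summands of $g_j(u_j)$ to distinct lines through $j$. Write $\gamma_{j,\ell}$ for the summand assigned to $\ell$, or zero if there is none. The first layer computes

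$$P_\ell=\sum_{j\in\ell}\gamma_{j,\ell},\qquad P'_i=\sum_{j\ne i}\gamma_{j,\ell(i,j)}.$$

Each of these $O(m)$ sums has at most one hinge per input. The lines through $i$ partition the other points, so

$$g_i(u_i)=\sum_{\ell\ni i}P_\ell-P'_i .$$

The second layer computes this signed sum. ∎

**Lemma 6.** *Let $m\ge16$, $e\ge1$ and $0<\eta<1$. Some hinge network of width $O(m)$ and depth $O(1+e/\log m)$ maps $u\in[0,2^e)^m$ to $(\lfloor u_j\rfloor)_j$ whenever $\{u_j\}\le1-\eta$ for all $j$.*

*Proof.* Let $R\ge2$ be the largest power of two with $2R\le\sqrt m$. Put $T=\lceil e/\log R\rceil$, $\delta=\eta R^{-T}$ and

$$S(t)=\frac1\delta\sum_{r=1}^{R-1}\big[(t-r+\delta)_+-(t-r)_+\big].$$

Then $S(t)=\lfloor t\rfloor$ for $t\in[0,R)$ with $\{t\}\le1-\delta$. By Lemma 5, two layers of width $O(m)$ apply $S$ to $m$ values.

For each coordinate $u$, set $t_0=u/R^{T-1}$, $r_s=t_s-S(t_s)$ and $t_{s+1}=Rr_s$. The next multiple of $R^i$ above $u$ is an integer, and hence is at least $u+\eta$. Thus $\{u/R^i\}\le1-\delta$ for $0\le i<T$. By induction, $r_s=\{u/R^{T-1-s}\}$. Carry $u$ along and output $u-r_{T-1}$. ∎

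**Lemma 7.** *For every real $m\times n$ matrix $M$, two hinge layers of width at most $2qm$ map each $d\in\{0,\dots,q-1\}^n$ to $Md$.*

*Proof.* By rescaling the output we may assume $|M_{ij}|\le1$. For an integer $0\le d_j<q$,

$$M_{ij}d_j=\operatorname{sgn}(M_{ij})\sum_{r=0}^{q-1}\big[(d_j-r)_+-(d_j-r-|M_{ij}|)_+\big].$$

For each pair $(i,r)$, one neuron sums the first signed hinges over $j$, and another sums the second ones. The next layer combines them. ∎

*Proof (of Theorem 4).* **Rounding.** Let $Z$ be $2^hA$ rounded to the nearest integers, and let $\hat A=2^{-h}Z$. For $x\in[-1,1)^n$ put

$$\xi_j=\lfloor2^{h-1}(x_j+1)\rfloor,\qquad \hat x_j=2^{1-h}(\xi_j+\tfrac12)-1,\qquad y=f_{\hat A}(\hat x).$$

Then

$$\sqrt n\,(y-f_A(x))=(\hat A-A)x+\hat A(\hat x-x),$$

and the entries of $\hat A-A$ and $\hat x-x$ are at most $2^{-h}$ in absolute value. Hence $\|y-f_A(x)\|_2\le2n2^{-h}$. Under $\mu$, each of $x$ and $\hat x-x$ has independent centered coordinates, so $\operatorname{err}(y,A)\le2^{1-h}$.

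The coordinate $y_i$ is a fixed affine function of the integer

$$Y_i=(Z\xi)_i+n4^h\in[0,2^H),\qquad H=2h+\lceil\log n\rceil+1.$$

Call $x\in[-1,1)^n$ *regular* if $\{q^s(x_j+1)/2\}\le1-\eta$ for all $j$ and $1\le s\le J$. Every point is regular once $\eta$ is small. Under any probability measure, the mass of the irregular points therefore tends to zero with $\eta$.

We describe the computation on regular inputs. After the digits of $\xi$ have been found, every argument of a floor lies in a finite set that does not depend on $\eta$. For small $\eta$, Lemma 6 thus applies to all of them.

**Packed multiplication.** Add zero rows and split the rows into $m=\lceil n/q\rceil$ groups of $q$. Index them by $(g,r)$ with $0\le r<q$. Note that $m\ge\sqrt n$ and $mq\le2n$. Define

$$M_{gj}=\sum_{r=0}^{q-1}2^{rH}Z_{(g,r),j}.$$

Start with $u=(x+\mathbf 1)/2$ and $z=0\in\mathbb R^m$, and repeat $J$ times:

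$$d\leftarrow\lfloor qu\rfloor,\qquad u\leftarrow qu-d,\qquad z\leftarrow qz+Md .$$

By Lemmas 6 and 7, each round takes $O(1)$ layers of width $O(n)$. The vectors $d$ are the base-$q$ digits of $\xi$, so at the end $z=M\xi$. After adding a constant,

$$z_g=\sum_{r=0}^{q-1}2^{rH}Y_{(g,r)}.$$

**Unpacking.** For $r=q-1,\dots,0$, compute $Y_{(g,r)}=\lfloor2^{-rH}z_g\rfloor$ for all $g$, and subtract $2^{rH}Y_{(g,r)}$ from $z_g$. By Lemma 6, one step has width $O(m)$ and depth $O(1+H/\log n)=O(J)$. All steps together use $O(qmJ)=O(nJ)$ neurons and $O(qJ)$ layers.

**Output with shortcuts.** As soon as $Y_i$ appears, compute $y_i$ and clip it to $[-\sqrt n,\sqrt n]$. Clipping changes nothing on regular inputs. Convert the hinge network by Lemma 2, and let output $i$ read the clipped value through a shortcut. The outputs are bounded independently of $\eta$, so the irregular inputs contribute arbitrarily little error. Every neuron has $O(n)$ incoming edges, which gives the bound on weights.

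**Output without shortcuts.** Carrying each finished output through all remaining layers would take too many neurons. We instead shorten the outputs and pack them again. Let $\kappa$ denote clipping to $[-2^h,2^h]$. When $Y_i$ appears, compute

$$V_i=\lfloor2^h\kappa(y_i)+4^h\rfloor\in[0,2^G),\qquad G=2h+2,$$

and append it to a second register by $z'_g\leftarrow2^Gz'_g+V_{(g,r)}$, starting from $z'_g=0$. This multiplies the cost of unpacking by a constant.

Next halve the registers $k$ times. In round $i=0,\dots,k-1$ there are $m2^i$ registers of $2e_i$ bits, where $e_i=Gq2^{-i-1}$. Each register $z'$ is split into $\lfloor2^{-e_i}z'\rfloor$ and its remainder modulo $2^{e_i}$. By Lemma 6, the number of neurons used is

$$\sum_{i<k}O\Big(m2^i\Big(1+\frac{e_i}{\log n}\Big)\Big)=O\Big(n+\frac{nJk^2}{\log n}\Big).$$

This is $O(nJ)$ when $k\le\sqrt{\log n}$. The added depth is $O(qJ)$.

The last layer now holds all the $V_i$. Output $2^{-h}V_i-2^h$, which is within $2^{-h}$ of $\kappa(y_i)$. Under $\mu$, $y_i$ is a sum of $n$ independent symmetric variables bounded by $n^{-1/2}$, so $\mathbb E y_i^4\le3$. Since $|y_i-\kappa(y_i)|\le2^{-h}y_i^2$, the regular inputs contribute error at most $(2+\sqrt3+1)2^{-h}<5\cdot2^{-h}$.

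A final clipping to $[-\sqrt n,\sqrt n]$ cannot increase this error, and it controls the irregular inputs as before. Lemma 2 completes the proof. ∎

If $n$ is a power of four, all scales in the approximate constructions of Theorems 3 and 4 can be taken to be powers of two. These networks then need shifts but no multipliers.

### 4.4 Comparison with ReLU Networks

The constructions can be applied layer by layer.

**Corollary 8.** *Let $n\ge256$, and let $g$ be a ReLU network with $D$ affine layers $y\mapsto A_iy+c_i$ on $\mathbb R^n$, where $\|A_i\|_{\rm op}\le1$ and $\|c_i\|_2\le\sqrt n$. Let $0<\epsilon<1$ and $b=\log(nD/\epsilon)$.*

1. *Some plain AdderNet $F$ of depth $O(D)$ and width $O(n\sqrt b)$ satisfies $\|F-g\|_2\le\epsilon$ everywhere on $I^n$.*
2. *For every probability measure $\nu$ on $I^n$, some AdderNet $F$ with shortcuts, $O(nDb/\log n)$ neurons and $O(n^2Db/\log n)$ weights satisfies $\int\|F-g\|_2^2\,d\nu\le\epsilon^2$.*

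*Proof.* Put $R=(D+3)\sqrt n$. Every vector within distance one of an activation vector of $g$ lies in $(-R,R)^n$. Write $A_iy=R\sqrt n\,f_{A_i}(y/R)$, and replace each $f_{A_i}$ by a block with Euclidean error at most $\epsilon/(2DR\sqrt n)$. The layers of $g$ are $1$-Lipschitz, so the errors add up to at most $\epsilon/2$.

For part 1, use Theorem 3 with $K=O(\sqrt b)$. For part 2, use Theorem 4 with $k=\lfloor\frac12\log n\rfloor$ and $J=O(b/\log n)$. Choose the blocks in order, each for the distribution of its own input given that the earlier blocks succeeded. The total failure probability can then be made arbitrarily small. Finally clip the outputs to $[-R,R]$. ∎

When $D$ and $1/\epsilon$ are polynomial in $n$, part 2 matches the numbers of neurons and weights of the dense network $g$ up to a constant factor. ReLU networks cannot match AdderNets in this way, at least in the uniform norm.

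**Proposition 9.** *For $n\ge16$, some plain AdderNet of depth $4$ with $O(n)$ neurons computes a map $I^n\to[0,1]^n$ with the following property. Every ReLU network that approximates it to error less than $1/2$ in each coordinate, everywhere on $I^n$, has $\Omega(n\log n)$ neurons, whatever its depth and shortcuts.*

*Proof.* Let $R=\lfloor\sqrt n/4\rfloor$, and let $\tau$ be the triangular wave on $I$ with $R$ equal teeth of height one. Then $\tau/R$ is a sum of $4R-1$ signed hinges. Lemmas 5 and 2 compute $(\tau(x_j))_j$.

A ReLU network with $U$ neurons is affine on each of at most $2^U$ convex sets that cover $I^n$. The target has $(R+1)^n$ zeros, and on the segment between any two of them some output equals one. No two zeros can therefore lie in the same set, and $2^U\ge(R+1)^n$. ∎

## 5 Lower Bounds

In this section $A$ is uniform on $I^{n\times n}$ and $n$ is sufficiently large. We write $N=Kn$ for the number of neurons, so $K\ge1$. We use the standard estimate

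$$\operatorname{vol}\{x\in\mathbb R^d:\|x\|_2\le r\sqrt d\}\le(\sqrt{2\pi e}\,r)^d\le(5r)^d. \tag{1}$$

### 5.1 AdderNets of Arbitrary Architecture

**Theorem 10 (Precision Limit of AdderNets).** *There is a constant $C\ge1$ such that the following holds with probability at least $1-2^{-n^2}$ over $A$. Every AdderNet $F$ with shortcuts, $Kn\le n^2/8$ neurons, depth $L$ and word length $B\le\infty$ satisfies*

$$\log\frac1{\operatorname{err}(F,A)}\le C\big(K^2+K\log\min\{L\log n,\ B\}\big).$$

To prove this, we first remove most of the real parameters. A *reduced network* has neurons

$$y_v=a_v\Big(\sum_u s_{uv}y_u+\sum_{(u,v)\ \rm live}|y_u-w_{uv}|\Big)+c_v,\qquad s_{uv}\in\{-1,0,1\},$$

with no activation functions. Its *skeleton* records, for each pair $u<v$ in topological order, whether the edge is absent, positive, negative or live. There are at most $2N$ nodes, so there are at most $4^{2N^2}$ skeletons. The real parameters are the scales, the biases and the live weights.

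**Lemma 11 (Freezing).** *Let $F$ have $N=Kn$ neurons and $\operatorname{err}(F,A)\le\epsilon$. Let $Q\ge1$ be an integer and put $\rho=(2Q)^{-2K}$. There are a set $E\subset I^n$ with $\mu(E)\ge\rho^n$ and a reduced network $\Phi$ on the same graph, with at most $2N\lfloor N/Q\rfloor$ live edges, such that*

$$\|\Phi(x)-f_A(x)\|_2\le2\epsilon\sqrt n\qquad(x\in E).$$

*Proof.* Let $s=\lfloor N/Q\rfloor$. For each node $u$, sort the at most $N$ weights on its outgoing edges, and cut the real line at every $(s+1)$-st of them. This gives at most $Q$ closed intervals. Each has at most $s$ of these weights, counted with multiplicity, in its interior.

Label an input $x$ by the first interval containing $y_u(x)$, for each node $u$, and by the set of neurons with positive pre-activation. There are at most $Q^{2N}2^N$ labels. By Markov's inequality, $\|F-f_A\|_2\le2\epsilon\sqrt n$ on a set of measure at least $3/4$. This set has a subset $E$ of measure at least $(2Q)^{-2N}=\rho^n$ on which the label is constant.

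Call $(u,v)$ live if $w_{uv}$ lies in the interior of the interval assigned to $u$. For every other edge, $|y_u-w_{uv}|=\pm(y_u-w_{uv})$ with a fixed sign on $E$. We absorb the constant into the bias. For a ReLU that is inactive on $E$, set $a_v=c_v=0$, and drop all the activation functions. The resulting reduced network equals $F$ on $E$. ∎

We next bound the number of ways in which reduced networks can act on $n$ test inputs.

**Theorem 12 (Warren [18]; see [19]).** *If $T\ge P$, then $T$ real polynomials of degree at most $d\ge1$ in $P$ variables have at most $(8edT/P)^P$ sign patterns in $\{-,0,+\}^T$.*

By repeating polynomials, the bound $(22dT)^P$ holds for every $T\ge1$. For a matrix $X\in I^{n\times n}$, let $\Phi(X)$ be the result of applying $\Phi$ to each column.

**Lemma 13.** *Fix $N=Kn\le n^2/8$. Fix either a depth $L\le N$ and put $\Lambda=L\log n$, or a word length $B\le n$ and put $\Lambda=B$. There are an integer $Q$ with $\log(2Q)=O(\log K+\log\Lambda)$ and a family $\mathcal R$ of reduced networks with two properties.*

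1. *$\mathcal R$ contains every network that Lemma 11 produces, with this $Q$, from an $N$-neuron AdderNet of the given depth or word length.*
2. *For all $X\in I^{n\times n}$ and $0<\epsilon<1$, the set $\{\Phi(X):\Phi\in\mathcal R\}\cap[-3n,3n]^{n\times n}$ is covered by $2^{O(N^2)}\epsilon^{-n^2/2}$ cubes of side $\epsilon$.*

*Proof.* There are $2^{O(N^2)}$ skeletons, so it suffices to treat one. Let $P$ be its number of real parameters.

*Fixed depth, $\Lambda\le n$.* Take $Q=\lceil8K^2\Lambda\rceil$. Let $\mathcal R$ consist of all reduced networks of depth at most $L$ with at most $2N^2/Q\le n^2/(4\Lambda)$ live edges. Then

$$P\le2N+\frac{n^2}{4\Lambda}\le\frac{n^2}2,\qquad P\Lambda\le3N^2.$$

We refine the parameter space in $L$ rounds. After round $\ell$, on each part, every neuron of depth at most $\ell$ takes on every column of $X$ a value that is a fixed polynomial of degree at most $\ell+1$ in the parameters. This holds for $\ell=0$, since the inputs are constants.

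For the next round, split each part by the signs of the differences $y_u-w_{uv}$ on the live edges entering depth $\ell+1$, for all $n$ columns. These are at most $2N^2n$ polynomials of degree at most $L+1$. By Theorem 12, each part splits into $n^{O(P)}$ parts. On each of them the new neurons are polynomials of degree at most $\ell+2$.

Finally, split by comparing each of the $n^2$ outputs with the multiples of $\epsilon$ in $[-4n,4n]$. This multiplies the number of parts by at most $(n^{O(1)}/\epsilon)^P$. On each final part, the matrices $\Phi(X)$ that lie in $[-3n,3n]^{n\times n}$ belong to one cube. The number of parts is at most

$$n^{O(PL)}\epsilon^{-P}=2^{O(P\Lambda)}\epsilon^{-P}\le2^{O(N^2)}\epsilon^{-n^2/2}.$$

*Fixed depth, $\Lambda>n$.* Take $Q=N+1\le\Lambda^2$, and let $\mathcal R$ consist of the reduced networks without live edges. The outputs are polynomials of degree at most $N+1$ in $P=2N$ parameters. Only the final splitting is needed, and it gives $(n^{O(1)}/\epsilon)^{2N}$ parts. This is within the bound.

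*Fixed word length.* Take $Q=B$, and let $\mathcal R$ be the set of networks produced by Lemma 11. There are at most $2N^2/B$ live weights and $N$ scales, each with $2^{O(B)}$ possible values. Each new bias is a multiple of $4^{-B}$ of absolute value at most $(2N+1)4^B$. Hence $|\mathcal R|\le2^{O(N^2+NB+N\log N)}=2^{O(N^2)}$. ∎

The set $E$ of Lemma 11 has exponentially small measure. It nevertheless contains enough independent directions to determine $A$.

**Lemma 14.** *Let $E\subset I^n$ have $\mu(E)\ge\rho^n$, where $0<\rho\le1$, and let $X$ be uniform on $I^{n\times n}$. With probability at least $(\rho/32)^{3n^2}$, all columns of $X$ lie in $E$ and*

$$|\det X|\ge\Delta:=(\rho\sqrt n/32)^n.$$

*Proof.* Let $x$ be uniform on $E$, and let $\Sigma=\mathbb E\,xx^\top$, which is positive definite. Since $\mathbb E\,x^\top\Sigma^{-1}x=n$, at least half of $E$ lies in the ellipsoid $x^\top\Sigma^{-1}x\le2n$. By (1),

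$$\tfrac12(2\rho)^n\le(5\sqrt2)^n\sqrt{\det\Sigma},$$

so $\det\Sigma\ge(\rho/8)^{2n}$.

Condition on all columns lying in $E$, an event of probability at least $\rho^{n^2}$. The columns remain independent. Expanding the determinant and using $n!\ge(n/4)^n$ gives

$$\mathbb E(\det X)^2=n!\det\Sigma\ge(\rho\sqrt n/16)^{2n}\ge2\Delta^2.$$

By Hadamard's inequality, $(\det X)^2\le n^n$. The conditional probability that $|\det X|\ge\Delta$ is therefore at least $\Delta^2/n^n=(\rho/32)^{2n}$. ∎

*Proof (of Theorem 10).* Fix $N$, and fix $L$ or $B$, as in Lemma 13. Take $Q$ and $\mathcal R$ from that lemma, and put

$$\Gamma=K^2+K\log\Lambda,\qquad\rho=(2Q)^{-2K}.$$

Then $\log(1/\rho)=O(\Gamma)$. For $0<\epsilon<1$, let $\mathcal G$ be the relatively open set of matrices that some such AdderNet approximates with error less than $\epsilon$.

Draw $A$ and $X$ independently and uniformly from $I^{n\times n}$. Let $\mathcal E$ be the event

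$$|\det X|\ge\Delta\quad\text{and}\quad\|\Phi(X)-AX/\sqrt n\|_F\le2\epsilon n\ \text{ for some }\Phi\in\mathcal R.$$

This event is semialgebraic, and hence measurable. We estimate its probability in two ways.

First condition on $A\in\mathcal G$. Lemmas 11 and 14 give

$$\Pr(\mathcal E)\ge\Pr(\mathcal G)\,(\rho/32)^{3n^2}. \tag{2}$$

Now condition on $X$ with $|\det X|\ge\Delta$. If $\Phi$ witnesses $\mathcal E$, the entries of $\Phi(X)$ are at most $\sqrt n+2\epsilon n\le3n$ in absolute value. By Lemma 13, $AX/\sqrt n$ lies in one of $2^{O(N^2)}\epsilon^{-n^2/2}$ Frobenius balls of radius $3\epsilon n$, and these balls do not depend on $A$.

By (1), each ball has volume at most $(15\epsilon)^{n^2}$. The linear map $A\mapsto AX/\sqrt n$ multiplies volumes by $|\det(X/\sqrt n)|^n\ge(\rho/32)^{n^2}$. Since $A$ has density $2^{-n^2}$,

$$\Pr(\mathcal E)\le2^{O(N^2)}\epsilon^{-n^2/2}(240\,\epsilon/\rho)^{n^2}. \tag{3}$$

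Together, (2) and (3) give $\Pr(\mathcal G)\le2^{O(\Gamma n^2)}\epsilon^{n^2/2}$. For $\epsilon=2^{-C\Gamma}$ with $C$ large, this is at most $2^{-2n^2}$. Take a union bound over the at most $n^4$ choices of $(N,L)$ and $(N,B)$.

If $B>n$, then $\log(L\log n)\le3\log n\le3\log B$. The bound in terms of depth then implies the bound in terms of $B$, after tripling $C$. ∎

Theorem 10 places no restriction on the precision. It shows that an AdderNet with $O(n)$ neurons needs word length $2^{\Omega(b)}$ to reach $b$ bits, whereas an ordinary layer needs only $b$-bit weights.

### 5.2 Plain AdderNets

In a plain network, all information passes through every layer. We show that this forces the last layers to be wide.

**Theorem 15 (Ball [20]).** *Every section of a cube of side one by an affine subspace of codimension $k$ has volume at most $2^{k/2}$.*

**Lemma 16.** *The following holds with probability at least $1-2^{-n}$ over $A$. Let $F$ be a plain AdderNet with at most $n^2$ neurons, depth $L$ and error at most $2^{-b}$, where $b\ge48$. Then, for $1\le\ell<L$, layer $L-\ell$ has width at least*

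$$\min\Big\{\frac n2,\ \frac{nb}{40\,\ell\log n}\Big\}.$$

*Proof.* We first bound $\det A$. By Theorem 15, the projection of a uniform point of $I^n$ onto any $k$-dimensional subspace has density at most one. Let $\delta_k$ be the distance from row $n-k+1$ of $A$ to the span of the earlier rows. Conditionally on those rows, (1) gives $\Pr(\delta_k\le t\sqrt k)\le\min\{1,5t\}$. Hence, conditionally,

$$\mathbb E(\sqrt k/\delta_k)^{1/2}\le\int_0^\infty\min\{1,5s^{-2}\}\,ds<5.$$

Since $|\det A|=\prod_k\delta_k$, we get $\mathbb E(\sqrt{n!}/|\det A|)^{1/2}\le5^n$. By Markov's inequality, with probability at least $1-2^{-n}$,

$$|\det A|\ge100^{-n}\sqrt{n!}\ge(\sqrt n/200)^n.$$

Fix such an $A$. For $x\sim\mu$, the density of $f_A(x)$ is at most $100^n$.

Suppose layer $L-\ell$ has width $w\le n/2$. The last $\ell$ layers define a map on $\mathbb R^w$. Its affine pieces arise from at most $2\ell$ rounds of splitting, alternately by absolute values and by ReLUs. In each round a piece is cut by at most $n^4$ hyperplanes, into at most $(n^4+1)^w\le n^{5w}$ pieces. The range of $F$ therefore lies in at most $n^{10w\ell}$ affine subspaces of dimension $d=\lfloor n/2\rfloor$.

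Put $\epsilon=2^{-b}$. By Markov's inequality, with probability at least $1/2$ over $x$, both

$$\|f_A(x)\|_2\le2\sqrt n\qquad\text{and}\qquad\|F(x)-f_A(x)\|_2\le2\epsilon\sqrt n.$$

Consider the points of norm at most $2\sqrt n$ within distance $2\epsilon\sqrt n$ of one of the subspaces. They lie in the product of a $d$-dimensional ball of radius $4\sqrt d$ and an $(n-d)$-dimensional ball of radius $4\epsilon\sqrt{n-d}$. By (1), this product has volume at most $20^n\epsilon^{n/2}$. Thus

$$\tfrac12\le n^{10w\ell}\,2000^n\,2^{-bn/2}.$$

It follows that $10w\ell\log n\ge n(b/2-12)\ge nb/4$. ∎

### 5.3 Matching the Bounds

*Proof (of Theorem 1).* Write $\lambda=\lambda_*$.

**Upper bounds.** Theorem 3 gives $O(n\sqrt b)$ neurons, and also $O(n^2)$ neurons, at depth at most $6$. If $b\ge\lambda^2$, or if $\lambda$ is at most a constant $\lambda_0$, then $\sqrt b=O(1+b/\lambda)$ and we are done.

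Otherwise apply Theorem 4 with $k=\lfloor\lambda/2\rfloor$ and $J=\lceil(b+3)/k\rceil$. Its hypotheses hold by the definition of $\lambda$, including $k\le\sqrt{\log n}$ in the plain case. The error is at most $2^{-b}$, and there are $O(n(1+b/\lambda))$ neurons. Since $b<\lambda^2$, the depth is $O(\lambda2^{\lambda/2})$. This is at most $2^\lambda\le L$ if $\lambda_0$ is large enough.

**Lower bounds.** Fix $A$ outside the exceptional sets of Theorem 10 and Lemma 16. Let $F$ have $Kn$ neurons, depth $L'\le L$ and error at most $2^{-b}$. We may assume that $K\le n/8$ and $K\le\sqrt b/(8C)$, since otherwise the bound holds. As $K\ge1$, this forces $b\ge64$.

Theorem 10 and $\log\log n\le\sqrt b$ give

$$b\le CK^2+CK\sqrt b+CK\log L'\le\frac b2+CK\log L',$$

so that

$$\log L'\ge\frac b{2CK}. \tag{4}$$

Since $L'\le\min\{L,n^2\}$ and $K\ge1$, we obtain $K=\Omega(1+b/\lambda_{\rm short})$. This settles the case with shortcuts.

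Now let $F$ be plain. By (4), $\log L'\ge4\sqrt b$, and hence $L'\ge(2b)^2$. For $\ell\ge b$, the minimum in Lemma 16 is its second term. Summing the widths gives

$$K\ge\frac b{40\log n}\sum_{\ell=\lceil b\rceil}^{L'-1}\frac1\ell\ \ge\ \frac{b\ln L'}{80\log n}\ =\ \Omega\Big(\frac{b^2}{K\log n}\Big),$$

where the last step uses (4). Thus $K=\Omega(b/\sqrt{\log n})$. Combined with the previous bound, this gives $K=\Omega(1+b/\lambda_{\rm plain})$. ∎

## 6 Conclusion

We determined, up to constant factors, how many adder neurons replace an ordinary layer at a given precision and depth. Equal parameter counts do not give equal expressive power: at bounded depth, the width must grow by the square root of the number of bits. Deep AdderNets with shortcuts can match ordinary networks in size at inverse polynomial error, but only with polynomial depth and word length. This suggests that the success of same-size AdderNets in practice depends on low precision requirements or on structure in the learned maps.

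Our lower bounds concern neurons and a typical single layer. They do not bound the additions in freely wired circuits, and we do not prove that costs add over the layers of a deep target. For $b<(\log\log n)^2$, real parameters and small depth, an additive gap of $O(K\log\log n)$ bits remains. We also leave open whether the gain from depth survives in the uniform norm.
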